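# Critical Multipliers of Entropy Partial Transport on Trees: Tight Quasi-Polynomial Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy partial transport (EPT) compares two measures on a tree either by fixing the transported mass or by pricing it with a Lagrange multiplier. The multiplier determines the mass except at finitely many *critical* values, which are the slopes of the cost as a function of the mass. We ask how many critical multipliers there can be. Although EPT at one multiplier is computable in nearly linear time, their number is not polynomial. On trees with $n$ nodes its maximum is
$$n^{\frac12\log_2 n-\log_2\log_2 n+O(1)}.$$
We also determine the maximum for two classes of trees. It is $\Theta(n^{s+1})$ for fixed Strahler number $s$, hence $\Theta(n^2)$ on the real line. It is $\Theta(2^Hn)$ for depth $H$ when $n\ge 2^{H+1}-1$. The upper bounds allow arbitrary entropy weights and come with an algorithm that computes the whole cost curve. The lower bounds hold already for ordinary partial transport.

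## 1 Introduction

Partial optimal transport moves a prescribed mass $m$ between two measures and leaves the rest in place [3, 7]. Le and Nguyen [9] studied a weighted version on trees, called entropy partial transport (EPT). They replace the constraint on $m$ by a multiplier $\lambda$. Their Theorem 3.1 shows that the resulting value is differentiable at $\lambda$ exactly when all optimal plans have the same mass. At the remaining multipliers, which we call critical, the transported mass jumps.

For discrete measures, the number of critical multipliers equals the number of linear pieces of the cost as a function of $m$. It is therefore the size of the answer when one solves EPT for all masses, for instance in order to choose $m$.

There are reasons to expect a small number on a tree. Balanced transport has a closed form there, and a single multiplier can be handled in $O(n\log^2 n)$ time [12]. The closed-form regularization of EPT [9, Proposition 3.8] is even affine in $\lambda$. However, as $m$ grows, the flow on an edge can reverse many times, and each reversal can change the marginal cost. We measure this effect.

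- We construct trees of maximum degree three with $(k+1)2^k$ nodes and at least $2^{k(k+1)/2}$ critical multipliers.
- We prove an upper bound for all trees and all weights that matches this up to a polynomial factor.
- We find the worst case up to constant factors on the line, for each fixed Strahler number, and for depth-limited trees such as those sampled in [9].

## 2 Preliminaries

Logarithms are in base 2. Let $\mathcal T=(V,E)$ be a tree with $n$ nodes, root $r$, edge lengths $\ell_e\ge0$ and path metric $d_{\mathcal T}$. We write $[x,y]$ for the path from $x$ to $y$. The set $\Lambda(v)$ consists of $v$ and its descendants, and $n_v:=|\Lambda(v)|$. Depth is counted in edges. All measures are supported on $V$, and $\langle\sigma,f\rangle:=\sum_x\sigma(x)f(x)$.

Let $\mu,\nu$ be nonnegative measures, let $\bar m$ be the smaller of their masses, and let $w_1,w_2:V\to[0,\infty)$ be weights. For $m\in[0,\bar m]$, the EPT cost is
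$$\mathcal W(m):=\min_\gamma\ \langle\mu-\gamma_1,w_1\rangle+\langle\nu-\gamma_2,w_2\rangle+\sum_{x,y}d_{\mathcal T}(x,y)\gamma(x,y).$$
Here $\gamma\ge0$ has mass $m$ and marginals $\gamma_1\le\mu$, $\gamma_2\le\nu$. The Lagrangian form is
$$\mathrm{ET}_\lambda:=\min_{0\le m\le\bar m}\ [\mathcal W(m)-\lambda m].$$
The constant $b>0$ of [9] has been absorbed into the lengths and into $\lambda$. By linear programming, $\mathcal W$ is convex and piecewise linear.

**Definition 2.1 (Critical multiplier).** A number $\lambda$ is *critical* if $\mathrm{ET}_\lambda$ is not differentiable at $\lambda$. Equivalently, $\lambda$ is the slope of a linear piece of $\mathcal W$. We write $K(\mathcal T)$ for the largest number of critical multipliers over all lengths, weights and measures on $\mathcal T$.

**Definition 2.2 (Strahler number).** A partition of $V$ into downward paths has *order* at most $s$ if every path starting at the root meets at most $s$ parts. The *Strahler number* of $\mathcal T$ is the least such $s$ over all roots and partitions. It equals 1 exactly when $\mathcal T$ is a path.

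We use two known results. The first is duality [9, Corollary 3.5]; see also [11]. Call $f:V\to\mathbb R$ *$\theta$-admissible* if $|f|\le\theta$ and $|f(x)-f(y)|\le\ell_e$ on every edge $e=xy$. If $w_1=w_2=0$ and $\theta\ge0$, then
$$\mathrm{ET}_{2\theta}=\max\{\langle\mu-\nu,f\rangle: f\text{ is }\theta\text{-admissible}\}-\theta\,[\mu(V)+\nu(V)].\tag{1}$$

The second concerns minimum-cost flows; see [2, Theorem 3 and Lemmas 6 and 9].

**Fact 2.3 (Successive shortest paths).** In a network without negative cycles, start from the zero flow and repeatedly push flow along a cheapest source–sink path of the residual network.

i) Every flow encountered, including during a push, has minimum cost among flows of its value.

ii) The residual distances from the source to any node, and from any node to the sink, never decrease.

## 3 Critical Multipliers of EPT on Trees

**Theorem 3.1.** Consider trees with at most $n$ nodes.

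i) The maximum of $K(\mathcal T)$ is $n^{\frac12\log n-\log\log n+O(1)}$.

ii) For fixed $s\ge1$, the maximum over trees of Strahler number at most $s$ is $\Theta(n^{s+1})$.

iii) For $H\ge1$ and $n\ge2^{H+1}-1$, the maximum over trees of depth at most $H$ lies between $2^Hn/6-1$ and $2^{H+1}n$.

All the lower bounds hold with $w_1=w_2=0$ and with integer lengths and masses of $O(\log^2n)$ bits.

The proof, in §A.9, combines the results of this section. Constant weights only shift the slopes of $\mathcal W$, so the lower bounds hold for all constant weights.

### 3.1 Upper Bounds by Counting Flow Reversals

We trace $\mathcal W$ from $m=0$ to $m=\bar m$. A *state* is a pair of nonnegative measures $\alpha\le\mu$, $\beta\le\nu$ of equal mass. It induces the upward flow $\alpha(\Lambda(v))-\beta(\Lambda(v))$ on the edge above $v$.

A *route* runs along the tree from an origin $x$ with $\alpha(x)<\mu(x)$ to a destination $y$ with $\beta(y)<\nu(y)$. Its *price* is $-w_1(x)-w_2(y)$ plus one term for each edge $e$ of $[x,y]$. That term is $-\ell_e$ if the route runs against a nonzero flow on $e$, and $\ell_e$ otherwise.

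Start with $\alpha=\beta=0$. A *step* chooses a cheapest route, breaking ties lexicographically in $(x,y)$. It raises $\alpha(x)$ and $\beta(y)$ equally until at least one of these *events* occurs:

- the origin is exhausted, so that $\alpha(x)=\mu(x)$;
- the destination is filled, so that $\beta(y)=\nu(y)$;
- an edge is emptied, meaning that its flow passes from a nonzero value to zero.

The procedure stops when the mass reaches $\bar m$.

**Lemma 3.2 (Routes persist).** The function $\mathcal W$ is affine on the range of masses covered by each step. Moreover, let steps $i<j$ have routes $x_i\to y_i$ and $x_j\to y_j$ that share a node $z$.

i) If $x_i\ne x_j$, then in one of the steps $i,\dots,j-1$ either $x_i$ is exhausted or an edge of $[x_i,z]$ is emptied.

ii) If $y_i\ne y_j$, then in one of these steps either $y_i$ is filled or an edge of $[z,y_i]$ is emptied.

See §A.1 for the proof.

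Fix any finite initial part of the run. Let $\zeta(v)$ count how often the edge above $v$ is emptied, with $\zeta(r)=0$, and put $N(v):=2+\zeta(v)$. Each node is exhausted at most once and filled at most once. Hence the number of steps is at most $\sum_vN(v)$.

The next result charges the events on an edge to events below it. Its main feature is that the edges of one downward path, which we may choose freely, are never charged.

**Proposition 3.3 (Reversal inequality).** For every node $v$ and every downward path $P$ that starts at $v$ and has $|P|$ nodes,
$$N(v)\le6|P|+2\sum_{y\in\Lambda(v)\setminus P}N(y).\tag{2}$$
In addition,
$$N(v)\le4+\sum_{y\in\Lambda(v)\setminus\{v\}}N(y).\tag{3}$$

See §A.2 for the proof.

**Corollary 3.4.** The procedure terminates. The number of steps, and hence $K(\mathcal T)$, is at most each of
$$3n^2\sum_{1\le k\le1+\log n}\frac{(6n)^k}{k!\,2^{k(k-1)/2}},\qquad 3\cdot2^sn^{s+1},\qquad \sum_{v\in V}2^{\mathrm{depth}(v)+1},$$
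where $s$ is the Strahler number of $\mathcal T$.

See §A.3 for the proof. Each step takes polynomially many arithmetic operations. By Theorem 3.1, the worst-case running time is therefore optimal up to a polynomial factor among algorithms that list the pieces of $\mathcal W$.

### 3.2 Lower Bounds by Folding the Dual Potential

For the lower bounds, set $w_1=w_2=0$. Fix $A>0$, let $t$ range over $[-A,A]$, and put $\theta:=3A+t$. A *gadget* is a rooted tree with edge lengths and a signed measure $\sigma$. Its positive and negative parts serve as $\mu$ and $\nu$. For $|x|\le\theta$, define
$$G_t(x):=\max\{\langle\sigma,f\rangle: f\text{ is }\theta\text{-admissible},\ f(r)=x\}.$$

**Definition 3.5 (Pinning).** A gadget *pins* its root to a function $\xi:[-A,A]\to[-A,A]$ if
$$G_t(x)\le G_t(\xi(t))-|x-\xi(t)|\qquad\text{for all }t\text{ and all }|x|\le\theta.$$
The pinning is *exact* on an interval $J$ if equality holds for all $t$ and all $x\in J$.

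Replacing $\sigma$ by $-\sigma$ replaces $\xi$ by $-\xi$ and $J$ by $-J$.

**Lemma 3.6 (Corners are critical).** Suppose that a gadget pins its root to $\xi$, and that $\xi$ is not affine on any neighbourhood of $t_0\in(-A,A)$. Then $6A+2t_0$ is a critical multiplier.

See §A.4 for the proof.

We will pin the root to the triangle wave
$$\xi_a(t):=\operatorname{dist}(t+A,\,4a\mathbb Z)-a.$$
It takes values in $[-a,a]$. When $A/a$ is an integer, it has $A/a-1$ corners in $(-A,A)$. For a positive integer $h$, the inclusion $4ha\mathbb Z\subset4a\mathbb Z$ gives
$$\xi_a=\operatorname{dist}(\xi_{ha}+ha,\,4a\mathbb Z)-a.\tag{4}$$

**Lemma 3.7 (Initial gadget).** Let $A=ha$ with $h$ a positive integer, and put $c_i:=(2i-h-1)a$. Take a path $z_0,\dots,z_h$ rooted at $z_0$. Give the edge $z_{i-1}z_i$ the length $\ell_i$, where
$$\ell_1=3A+c_1,\qquad \ell_i=6A+c_{i-1}+c_i\quad(i\ge2).$$
Set $\sigma(z_0)=-1$ and $\sigma(z_i)=2(-1)^{i-1}$ for $i\ge1$. This gadget pins its root to $\xi_a$.

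See §A.5 for the proof.

Now let $h=2p+1\ge3$ be odd, with $ha\le A$. From a gadget with measure $\sigma$ we build its *fold* in three stages.

1. Take two copies, with measures $-(p+1)\sigma$ and $(p+1)\sigma$ and with roots $r^-$ and $r^+$. Join $r^-$ to $r^+$ by a path of $h$ edges, each of length $2a$.
2. Starting from $r^-$, label the first $p+1$ edges $-p,-p+2,\dots,p$. Label the other $p$ edges $-p+1,-p+3,\dots,p-1$. The node between the two groups is the new root.
3. For the edge labelled $j$, add mass $j$ at its endpoint nearer $r^-$ and mass $-j$ at its other endpoint.

The two copies repeatedly stretch the potential along the new path and then reverse it. The added masses make the edges give way in the order of their labels. Consecutive labels lie on opposite sides of the root, so the root follows $r^+$ and $r^-$ in turn.

**Lemma 3.8 (Folding).** If a gadget pins its root to $\xi_{ha}$, then its fold pins its root to $\xi_a$.

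See §A.6 for the proof. Thus doubling the tree and *adding* $h$ edges *multiplies* the frequency of the wave by $h$.

**Proposition 3.9.** Let $k\ge2$, let $h_1,\dots,h_k\ge3$ be odd, and put $A=h_1\cdots h_k$. There is an instance with at least $A-1$ critical multipliers on a tree with $\sum_i2^{k-i}h_i$ edges. The tree has maximum degree at most 3 and Strahler number at most $k-1$. The lengths are integers at most $8A$, and the masses are integers at most $A^2$.

See §A.7 for the proof.

### 3.3 Trees of Bounded Depth

The fold uses long paths, which a shallow tree does not have. With exact pinning, one extra level suffices to multiply the frequency by four.

**Proposition 3.10.** For integers $H,h\ge1$, there is an instance of depth $H$ with $2^H(h+1)-1$ nodes and at least $h4^H/2-1$ critical multipliers. Its lengths and masses are integers of size $O(h4^H)$.

See §A.8 for the proof. For $h=1$ the tree is the complete binary tree. By Corollary 3.4, that tree has $K(\mathcal T)=\Theta(n^2)$.

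## 4 Discussion and Related Work

The correspondence between mass and multiplier is due to Caffarelli and McCann [3] and was extended to EPT in [9]. Phatak et al. [10] call the unweighted cost curve the *OT-profile* and compute it in $\tilde O(n^2K)$ time, where $K$ is its number of pieces. For uniform masses on the line, Chapel and Tavenard [4] compute it in $O(n\log n)$ time, and Angrick et al. [1] study higher powers of the distance.

With integer masses, each step in §3.1 moves at least one unit, so there are at most $\bar m$ pieces. The phenomenon found here therefore cannot occur with unit masses. We know of no earlier superpolynomial lower bound or quasi-polynomial upper bound for tree metrics.

In general networks, Zadeh [15] showed that successive shortest paths can take exponentially many steps. Disser and Skutella [6] gave a simpler network with exponentially many distinct path costs. The idea of driving flow back and forth through a subnetwork comes from these works. Their networks have cycles that avoid the source and the sink, which a tree metric does not provide. Our construction uses a mirrored copy instead, and Proposition 3.3 shows that the resulting loss is unavoidable.

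Composing triangle waves to multiply linear pieces is a familiar device; see Telgarsky [14]. The choice of $P$ in §A.3 follows the heavy-path idea of Sleator and Tarjan [13]. Growth of order $n^{\Theta(\log n)}$ also occurs for the different problem of parametric shortest paths, by results of Gusfield and Carstensen; see [8]. Up to a polynomial factor, the rate in Theorem 3.1 i) is the number of partitions of $n$ into powers of two [5].

## 5 A Worked Example

The case $H=2$, $h=1$ of Proposition 3.10 can be checked by hand. The root $r$ has signed mass $1$. Its children $p$ and $q$, both at distance 2, have masses $-2$ and $2$. Below $p$ are leaves $p^+,p^-$ at distances $21,27$. Below $q$ are leaves $q^+,q^-$ at distances $29,19$. Each leaf has mass $4$ or $-4$ according to its superscript. Every step moves one unit.

| Step | Route | Slope of $\mathcal W$ | Event |
|---|---|---|---|
| 1 | $r\to p$ | 2 | $r$ exhausted |
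| 2 | $q\to p$ | 4 | $p$ filled |
| 3 | $q\to q^-$ | 19 | $q$ exhausted |
| 4 | $p^+\to q^-$ | 36 | $rq$ emptied |
| 5 | $p^+\to q^-$ | 40 | $rp$ emptied |
| 6 | $p^+\to q^-$ | 44 | $q^-$ filled |
| 7 | $p^+\to p^-$ | 48 | $p^+$ exhausted |
| 8 | $q^+\to p^-$ | 52 | $rp$ emptied |
| 9 | $q^+\to p^-$ | 56 | $rq$ emptied |
| 10 | $q^+\to p^-$ | 60 | $p^-$ filled |

Here $A=8$ and the root is pinned to $-\xi_1$. Lemma 3.6 predicts the critical multipliers $36,40,\dots,60$, which are the last seven slopes.

## 6 Conclusion

The worst-case size of the EPT cost curve on a tree is quasi-polynomial, and we have determined it up to a polynomial factor. Superpolynomial size requires both unbounded Strahler number and superlogarithmic depth. For the depth-six trees used in [9], the curve has at most $128n$ pieces. The $O(1)$ term in the exponent of Theorem 3.1 i) remains open.

## A Detailed Proofs

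### A.1 Proof of Lemma 3.2

Build a network on $V$ with a source $S$ and a sink $S'$. The arc $S\to x$ has capacity $\mu(x)$ and cost $-w_1(x)$. The arc $y\to S'$ has capacity $\nu(y)$ and cost $-w_2(y)$. Each tree edge $e$ gives two opposite arcs of infinite capacity and cost $\ell_e$. By path decomposition, the minimum cost of a flow of value $m$ is $\mathcal W(m)-\langle\mu,w_1\rangle-\langle\nu,w_2\rangle$.

A simple residual path from $S$ to $S'$ follows a route. It is cheapest when it cancels opposing flow wherever possible, and its cost is then the price of the route. So our procedure is a run of successive shortest paths. By Fact 2.3 i), $\mathcal W$ is affine during each step.

Number the nodes $1,\dots,n$. Add $\varepsilon x$ to the cost of $S\to x$ and $\varepsilon^2y$ to the cost of $y\to S'$. The unperturbed costs of simple residual paths lie in a fixed finite set. Hence, for small $\varepsilon>0$, the following hold.

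- The same run is a run of successive shortest paths for the perturbed costs.
- Two simple paths that leave $S$ by different arcs and then stay in the tree have different perturbed costs. The same is true of paths in the tree followed by different arcs into $S'$.

We use the perturbed costs from now on. Let $D_i$ be the residual distance from $S$ to $z$ at the start of step $i$. Let $C_i(x)$ be the cost at that time of going from $S$ to $x$ and then along $[x,z]$. Prefixes of shortest paths are shortest, so $C_i(x_i)=D_i$ and $C_j(x_j)=D_j$.

Suppose that none of the events in i) occurs. Then $x_i$ is still available at step $j$. A flow cannot change sign without its edge being emptied. So every edge of $[x_i,z]$ with opposing flow at the start of step $i$ still has opposing flow at the start of step $j$. With Fact 2.3 ii), this gives
$$C_j(x_i)\le C_i(x_i)=D_i\le D_j=C_j(x_j)\le C_j(x_i).$$
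Thus $C_j(x_i)=C_j(x_j)$, which forces $x_i=x_j$. This proves i). The same argument with distances from $z$ to $S'$ proves ii). ∎

### A.2 Proof of Proposition 3.3

Both inequalities are trivial if $\zeta(v)=0$, so assume $\zeta(v)>0$. Let $e$ be the edge above $v$, and write $P=(v_1,\dots,v_h)$ with $v_1=v$.

Deleting the edges of $P$ splits $\Lambda(v)$ into connected blocks $B_1,\dots,B_h$, with $v_k\in B_k$. Let $R_k$ count the events at nodes of $B_k$ and on edges inside $B_k$. The edges inside blocks are exactly the edges above the nodes of $\Lambda(v)\setminus P$. Therefore
$$R:=\sum_kR_k\le2h+\sum_{y\in\Lambda(v)\setminus P}N(y).\tag{5}$$

List the steps whose routes cross $e$, and split the list into $q$ maximal groups of consecutive crossings in the same direction. Within a group the flow on $e$ is strictly monotone, so $e$ is emptied at most once. In the first group it is not emptied. Hence $\zeta(v)\le q-1$.

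Choose one step from each group, say $i_1<\dots<i_q$. The route of step $i_j$ has exactly one end in $\Lambda(v)$. Let $B_{k_j}$ be the block containing that end. The route then contains $v_1,\dots,v_{k_j}$.

**Claim.** Let $j<j'$. Suppose that $k_j<k_{j'}$, or that $k_j=k_{j'}$ and $j'=j+1$. Then an event occurs in $B_{k_j}$ during the steps $i_j,\dots,i_{j'}-1$.

Both routes contain $z=v_{k_j}$. Suppose that step $i_j$ crosses $e$ upward, so that its origin $x$ lies in $B_{k_j}$. If step $i_{j'}$ crosses downward, its origin is outside $\Lambda(v)$. If it crosses upward, then $j'\ne j+1$, so $k_j<k_{j'}$ and its origin is in another block. In either case the origins differ. Since $[x,z]\subset B_{k_j}$, Lemma 3.2 i) gives the event. If step $i_j$ crosses downward, use destinations and Lemma 3.2 ii). This proves the claim.

We now count the indices $j\in\{1,\dots,q-1\}$.

*Indices with $k_j\le k_{j+1}$.* The claim gives an event in a block during the steps $i_j,\dots,i_{j+1}-1$. These ranges are disjoint, so there are at most $R$ such indices.

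*Indices with $k_j>k_{j+1}$.* Fix $k<h$ and consider those with $k_{j+1}=k$. If $j<j'$ are two successive ones, then $k_{j+1}=k<k_{j'}$, and in particular $j+1<j'$. The claim gives an event in $B_k$ during the steps $i_{j+1},\dots,i_{j'}-1$. For fixed $k$ these ranges are disjoint, so there are at most $R_k+1$ such indices.

Altogether $\zeta(v)\le2R+h-1$. Together with (5) and $5h+1\le6h$, this gives (2). For $P=(v)$ only the first kind of index occurs. Then $\zeta(v)\le R$, and (5) gives (3). ∎

### A.3 Proof of Corollary 3.4

We bound $\sum_vN(v)$ independently of the chosen initial part of the run. This proves termination, and Lemma 3.2 then bounds the number of pieces of $\mathcal W$.

*First bound.* Write $v\succ y$ if $y\in\Lambda(v)$ and $n_y\le n_v/2$. The other nodes of $\Lambda(v)$ form a downward path from $v$, because two disjoint subtrees cannot both contain more than half of $\Lambda(v)$. Hence (2) gives
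$$N(v)\le6n+2\sum_{y:\,v\succ y}N(y).$$
By iteration, $\sum_vN(v)\le6n\sum_{k\ge1}2^{k-1}M_k$, where $M_k$ counts the chains $v_1\succ\dots\succ v_k$. Such a chain exists only if $2^{k-1}\le n$.

The ancestors of a node have distinct subtree sizes. So a chain is determined by $v_k$ and the nonnegative integers
$$g_i:=n_{v_i}-2n_{v_{i+1}}\quad(i<k),\qquad g_k:=n_{v_k}.$$
These satisfy $\sum_i2^{i-1}g_i=n_{v_1}\le n$. The disjoint unit cubes $g+[0,1)^k$ therefore lie in the simplex $\{x\ge0:\sum_i2^{i-1}x_i\le3n\}$. Comparing volumes gives
$$M_k\le n\,\frac{(3n)^k}{k!\,2^{k(k-1)/2}},$$
and the first bound follows.

*Second bound.* The procedure does not depend on the root, so we may fix a root and a partition of order $s$. We show by induction on $j\ge1$ that $N(v)\le3\cdot2^jn_v^j$ whenever every downward path from $v$ meets at most $j$ parts.

Let $P$ be the portion of the part containing $v$ that lies in $\Lambda(v)$. If $j=1$, then $P=\Lambda(v)$ and (2) gives the assertion. If $j>1$, every $y\in\Lambda(v)\setminus P$ satisfies the hypothesis with $j-1$. Hence
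$$N(v)\le6|P|+(n_v-|P|)\cdot3\cdot2^jn_v^{j-1}\le3\cdot2^jn_v^j.$$
Now take $j=s$ and sum over $v$.

*Third bound.* Put $Q(v):=\sum_{y\in\Lambda(v)}N(y)$. By (3), $Q(v)\le4+2\sum_cQ(c)$, where $c$ ranges over the children of $v$. By induction,
$$Q(v)\le\sum_{y\in\Lambda(v)}2^{\mathrm{depth}(y)-\mathrm{depth}(v)+2}.$$
Substituting this into $Q(r)=2+\sum_cQ(c)$ gives the bound. ∎

### A.4 Proof of Lemma 3.6

Suppose that $6A+2t_0$ is not critical. By (1) and piecewise linearity, the dual optimum $\max_xG_t(x)$ is affine on some interval $[t_1,t_2]$ with $t_0$ in its interior.

Take optimal potentials $f_1,f_2$ at the endpoints. For $\tau\in[0,1]$, the potential $(1-\tau)f_1+\tau f_2$ is admissible at $(1-\tau)t_1+\tau t_2$. It is optimal there because the optimum is affine. By pinning, every optimal potential at $t$ has root value $\xi(t)$. Hence $\xi$ is affine on $[t_1,t_2]$, a contradiction. ∎

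### A.5 Proof of Lemma 3.7

Write $y_i:=(-1)^{i-1}f(z_i)$. Admissibility means $|y_i|\le\theta$ and $|y_{i-1}+y_i|\le\ell_i$. The objective is $y_0+2\sum_{i\ge1}y_i$.

Choose $j\in\{1,\dots,h\}$ with $t=c_j+\tau$ and $|\tau|\le a$. Define $f^*$ by
$$y_0^*=(-1)^j\tau,\qquad y_i^*=3A+c_i+(-1)^{j-i}\tau\quad(1\le i\le j),\qquad y_i^*=\theta\quad(i\ge j).$$
The two formulas for $y_j^*$ agree. The following facts show that $f^*$ is admissible.

- We have $|y_0^*|\le a\le\theta$.
- For $1\le i<j$, we have $0\le y_i^*\le3A+c_j-a\le\theta$.
- For $1\le i\le j$, we have $y_{i-1}^*+y_i^*=\ell_i$.
- For $i>j$, we have $y_{i-1}^*+y_i^*=2\theta\le6A+c_j+c_{j+1}\le\ell_i$.

Its root value is $(-1)^{j-1}\tau$. This equals $\xi_a(t)$, since $t+A=2a(j-1)+a+\tau$.

For any admissible $f$, put $\delta_i:=y_i^*-y_i$. Then
$$\langle\sigma,f^*-f\rangle=\sum_{i=1}^j(\delta_{i-1}+\delta_i)+\delta_j+2\sum_{i>j}\delta_i.$$
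Each $\delta_{i-1}+\delta_i$ with $i\le j$ and each $\delta_i$ with $i\ge j$ is nonnegative, because $f^*$ makes the corresponding constraint tight. Moreover, $\delta_0$ is the alternating sum of
$$\delta_0+\delta_1,\ \dots,\ \delta_{j-1}+\delta_j,\ \delta_j.$$
Hence $\langle\sigma,f^*-f\rangle\ge|\delta_0|=|f(z_0)-\xi_a(t)|$. ∎

### A.6 Proof of Lemma 3.8

Let $\sigma'$ and $r$ be the measure and root of the fold. For a potential $f$, let $g_j$ be its increment across the edge labelled $j$, in the direction from $r^-$ to $r^+$. The added masses contribute $-\sum_jjg_j$ to the objective. Also,
$$\sum_jg_j=f(r^+)-f(r^-),\qquad 2f(r)=f(r^+)+f(r^-)+\sum_j(-1)^{j+p}g_j.\tag{6}$$

*A candidate optimum.* Fix $t$ and put $\xi:=\xi_{ha}(t)$. Write $\xi=2ak+\tau$ with $k\in\{-p,\dots,p\}$ and $|\tau|\le a$. On the two copies, let $f^*$ be an optimal potential, so that $f^*(r^\pm)=\pm\xi$. On the new path, set
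$$g_j^*=2a\quad(j<k),\qquad g_k^*=2\tau,\qquad g_j^*=-2a\quad(j>k).$$
These increments sum to $4ak+2\tau=2\xi$, so $f^*$ is well defined.

The sums $\sum_{j<k}(-1)^{j+p}$ and $\sum_{j>k}(-1)^{j+p}$ are both 0 when $k+p$ is even, and both 1 when it is odd. So (6) gives $f^*(r)=(-1)^{k+p}\tau$. Since $\xi+ha=2a(k+p)+a+\tau$, formula (4) shows that this equals $\xi_a(t)$.

Every node of the new path is within distance $(h+1)a$ of $r$. Thus $|f^*|\le(h+2)a\le2A\le\theta$ on that path, and $f^*$ is admissible.

*Pinning.* For an admissible $f$, put $\delta^\pm:=f(r^\pm)-f^*(r^\pm)$ and $\epsilon_j:=g_j-g_j^*$. Since $|g_j|\le2a$, we have $\epsilon_j\le0$ for $j<k$ and $\epsilon_j\ge0$ for $j>k$. By (6), $\sum_j\epsilon_j=\delta^+-\delta^-$. The hypothesis, applied to both copies, gives
$$\begin{aligned}
\langle\sigma',f^*-f\rangle
&\ge(p+1)(|\delta^+|+|\delta^-|)+\sum_jj\epsilon_j\\
&=(p+1)(|\delta^+|+|\delta^-|)+k(\delta^+-\delta^-)+\sum_j(j-k)\epsilon_j\\
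&\ge|\delta^+|+|\delta^-|+\sum_{j\ne k}|\epsilon_j|.
\end{aligned}$$
One of the paths $[r^-,r]$ and $[r,r^+]$ avoids the edge labelled $k$. Summing increments along it shows that the last line is at least $|f(r)-f^*(r)|$. ∎

### A.7 Proof of Proposition 3.9

Put $a_i:=A/(h_1\cdots h_i)$. Start with Lemma 3.7 for $(h_1,a_1)$, and fold with $(h_i,a_i)$ for $i=2,\dots,k$. By Lemma 3.8, the last gadget pins its root to $\xi_1$. Lemma 3.6 then gives $A-1$ critical multipliers.

The edge counts satisfy $E_1=h_1$ and $E_i=2E_{i-1}+h_i$. Each root has degree at most 2 when created and gains at most one more edge. All data are integers, and all lengths are at most $8A$.

Initially $\|\sigma\|_1=2h_1+1\le h_1^2$. A fold with $h=2p+1$ gives
$$\|\sigma'\|_1\le(h+1)(\|\sigma\|_1+p)\le h^2\|\sigma\|_1.$$
So all masses are at most $A^2$.

The $i$-th rooted tree has a partition of order at most $i$. This is clear for $i=1$. After a fold, extend the part containing $r^-$ up to the new root, and the part containing $r^+$ up to a child of the new root. The order rises by at most one.

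At the last fold, instead merge these two parts and the new path into a single path, and move the root to one of its ends. All parts are still downward paths, and the order does not rise. Hence the Strahler number is at most $k-1$. ∎

### A.8 Proof of Proposition 3.10

Put $A:=2h4^{H-1}$ and $a_k:=4^{H-k}$. We prove the following statement by induction on $k=1,\dots,H$.

> For every integer $c$ with $|c|\le a_k$ and for either sign, some gadget of depth $k$ with $2^k(h+1)-1$ nodes pins its root to $c\pm\xi_{a_k}$, exactly on $[c-a_k,c+a_k]$.

These intervals lie in $[-A,A]$. It suffices to treat one sign for all $c$, since negating the measure gives the other. Below, $C$ denotes quantities that do not depend on $x$.

*The case $k=1$.* Write $a=a_1$, so that $2A=4ha$. Take a star whose root has mass $-1$. For $i=0,\dots,h-1$, attach two leaves:

- one of mass $2$ at distance $2A-c+a+4ai$;
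- one of mass $-2$ at distance $2A+c+3a+4ai$.

Optimizing the potential at each leaf gives
$$G_t(x)=C-x+2\sum_i[\min(U_i,x)-\max(U_i',x)],$$
where
$$U_i:=c-a+(t+A-4ai),\qquad U_i':=c-a+(4a(i+1)-t-A).$$
Choose $j\in\{0,\dots,h-1\}$ with $4aj\le t+A\le4a(j+1)$. Each bracket is at most $\min(0,U_i-U_i')$. For $i\ne j$, it equals this bound on $[c-a,c+a]$, because that interval lies between $U_i$ and $U_i'$.

Put $\eta:=\min(U_j,U_j')=c+\xi_a(t)$ and $\eta':=\max(U_j,U_j')\ge c+a$. The term $-x$ and the $j$-th summand together equal
$$C-|x-\eta|-\big(|x-\eta'|+x\big).$$
The last parenthesis is at least $\eta'$, with equality for $x\le\eta'$. Hence the root is pinned to $c+\xi_a$, exactly on $[c-a,c+a]$.

*From $k$ to $k+1$.* Write $a=a_{k+1}$ and $c':=c-a$, so that $|c'|\le4a=a_k$. Take the two gadgets for $c'+\xi_{4a}$ and $c'-\xi_{4a}$ and double their masses. Join their roots to a new root of mass 1 by edges of length $2a$. The depth and the node count are as required.

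Put $y:=x-c'$ and $\rho:=|\xi_{4a}(t)|$. Optimizing the potential at the two children gives
$$G_t(x)\le C+y-2(|y-\rho|-2a)_+-2(|y+\rho|-2a)_+.$$
Equality holds for $|y|\le4a$. Indeed, the best value at each child lies between $x$ and the value to which that child is pinned, and the pinning is exact there.

Put $\delta:=\rho-2a$. Then
$$\begin{aligned}
G_t(x)&\le C+y-2(\delta-y)_+-2(y+\delta)_+\\
&=C-2\delta+y-\big|y+|\delta|\big|-\big|y-|\delta|\big|\\
&\le C-2\delta-|\delta|-\big|y-|\delta|\big|.
\end{aligned}$$
Equality holds throughout when $0\le y\le2a$, that is, when $x\in[c-a,c+a]$. Formula (4), with 4 in place of $h$, gives $|\delta|=a-\xi_a(t)$. So the root is pinned to $c'+|\delta|=c-\xi_a$, exactly on the required interval. This completes the induction.

Take $k=H$ and $c=0$. Lemma 3.6 gives $A-1=h4^H/2-1$ critical multipliers. The lengths are integers of size $O(A)$, and the masses are integers at most $2^H$. ∎

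### A.9 Proof of Theorem 3.1

i) Put $L:=\log n$. Since $k!\ge(k/e)^k$, the logarithm of the $k$-th summand in the first bound of Corollary 3.4 is at most
$$\tfrac12L^2-\tfrac12(L-k)^2-k\log k+O(L),$$
uniformly for $1\le k\le L+1$. Convexity gives $k\log k\ge L\log L-(L-k)\log(eL)$. Also,
$$(L-k)\log(eL)-\tfrac12(L-k)^2\le\tfrac12\log^2(eL)=O(L).$$
Therefore $\log K(\mathcal T)\le\frac12L^2-L\log L+O(L)$.

For the lower bound, apply Proposition 3.9 with $h_i=2^i+1$. The tree has $(k+1)2^k$ nodes and at least
$$\prod_{i=1}^k(2^i+1)-1\ge2^{k(k+1)/2}$$
critical multipliers. The largest $k$ with $(k+1)2^k\le n$ satisfies $k\ge L-\log L-O(1)$. Hence $k(k+1)/2\ge\frac12L^2-L\log L-O(L)$.

ii) The upper bound is in Corollary 3.4. For the lower bound, let $h$ be the largest odd integer with $(2^{s+1}-1)h\le n-1$. For large $n$, Proposition 3.9 with $k=s+1$ and all $h_i=h$ gives $h^{s+1}-1=\Omega(n^{s+1})$ critical multipliers.

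iii) The upper bound is in Corollary 3.4. For the lower bound, apply Proposition 3.10 with
$$h=\left\lfloor\frac{n+1}{2^H}\right\rfloor-1\ge\frac{n+1}{3\cdot2^H}.$$

In all three constructions $\log A=O(\log^2n)$, which gives the bound on the number of bits. ∎
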